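# The Energy of Universal Spiking Approximation Is Quadratic in Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spiking network pays only for the spikes it sends, so a very large network might still answer each query cheaply. Assuming rate coding, Guo, Wu and Yiu give a lower bound of $\Omega(L_f^2nd/\varepsilon^2)$ on the spikes and energy needed to approximate an $L_f$-Lipschitz function of $n$ tokens in dimension $d$. We determine the worst-case cost when the input code and the architecture are free. Let $R=nd\log(L_f\sqrt{nd}/\varepsilon)$. In $T$ timesteps, the optimum is $\Theta(R^2/\log 2T)$ synaptic operations and, at fan-out $F\ge2$, $\Theta(R^2/(\log F\log FT))$ spikes. This holds for $d\ge3$ and small $\varepsilon$, with $F$, $T$ and the input width at most $2^{cR}$. Thus the dependence on dimension rises from linear to quadratic, while the dependence on accuracy falls to $\log^2(1/\varepsilon)$. The lower bound allows any size, depth, weights and recurrence. It rests on an inequality for event-driven networks that is independent of the neuron model. The same inequality shows that the exponent 2 in Kasim-Zade's trichotomy for the energy of Boolean circuits cannot be lowered.

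## I. Introduction

The energy of a spiking transformer is usually estimated by counting synaptic operations, one for each synapse that a spike crosses [2]. Guo, Wu and Yiu [1] ask how much energy a given accuracy requires. They give the bound $\Omega(L_f^2nd/\varepsilon^2)$ in their Theorem 8 and Corollary 9, and replace $nd$ by an effective dimension in their Theorem 10.

Their argument measures the cost of representing the input by noisy spike rates. A better code avoids that cost, since $O(R)$ bits identify the input accurately enough. What must a network spend to *compute* on those bits? Counting spike patterns gives at most a linear bound in $R$. Counting networks does not help directly, because silent neurons are free.

The answer is quadratic in $R$. We make four contributions.

**(C1) Universal Approximation with Quadratic Energy.** Explicit leaky integrate-and-fire (LIF) circuits approximate every Lipschitz target with $O(R^2/\log2T)$ synaptic operations (Theorem 4). The factor $\varepsilon^{-2}$ is therefore specific to the code assumed in [1].

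**(C2) Matching Lower Bounds.** No code and no LIF architecture does better. We obtain the tight tradeoff among spikes, fan-out and timesteps (Theorem 9 and Corollary 10).

**(C3) Input-Dependent Bounds.** For uniform data on a cube of effective dimension $d_{\rm eff}$, the cost is quadratic in $d_{\rm eff}$, even when error and energy are both averaged over the data (Theorem 11).

**(C4) Circuit Complexity.** Almost every Boolean function of $m$ variables needs $\Theta(m^2)$ active wires in a threshold circuit. Over the basis $\{\vee,\oplus,1\}$, the hardest functions need $m^{2-o(1)}$ active gates (Theorem 12).

The square has a simple explanation. A network that stores $2^R$ values must typically activate a neuron that is used with probability $2^{-\Omega(R)}$. On the way there, $\Omega(R)$ bits must cross each of $\Omega(R)$ scales of probability. The main task is to exclude a shortcut in which cascades carrying independent information meet deep inside the network. Theorem 5 does this.

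## II. Related Work

**Spiking Networks.** The closest work is [1], whose problem, neuron and energy accounting we adopt. Nguyen et al. [3] bound the number of neurons needed for Lipschitz approximation. Wang [4] bounds firing rates by counting spike patterns, which gives a spike count at most linear in the number of bits represented. Kranzlmüller et al. [5] compare the energy of spiking and conventional networks at matched expressivity.

**Energy of Circuits.** Vaintsvaig [6] introduced the number of active gates as a complexity measure. With unlimited fan-out, $O(m)$ active gates suffice for every function of $m$ bits, both over $\{\wedge,\vee,\neg\}$ [8], [9] and over threshold gates [10]. Kasim-Zade's trichotomy [7], as stated in [9], leaves one class of bases between $\Omega(m)$ and $O(m^2)$. We know of no earlier superlinear bound within that class. Other lower bounds restrict size and depth [11] or charge for physical layout [12]. Ours do neither.

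**Borrowed Techniques.** Our upper bound adapts bucket-brigade addressing [13], combining it with pulse-position coding. The last stage of the lower bound is a Shannon-style counting argument, with sign patterns counted as in [14], [15]. The new ingredient is Theorem 5, which makes counting applicable to networks of unbounded size.

## III. Preliminaries

### A. Notation

Inputs are matrices $\mathbf X\in[0,1]^{n\times d}$, and $\|\cdot\|$ is the Frobenius norm. We write $\log=\log_2$ and $\ln_+x=\max(0,\ln x)$. For positive integers $F,T$, put
$$\Gamma(F,T)=\ln(eF)\,\ln(eFT).$$
All implied constants are absolute.

### B. Spiking Neuron Model

An *encoder* maps $\mathbf X$, possibly at random, to real sequences $x_p(t)$ of a common length at most $T$. These are the *channels*. The encoder is arbitrary but does not depend on the target function. Examples are rate codes, timing codes, and *direct encoding*, in which each entry of $\mathbf X$ is a constant channel.

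A network has units $1,\dots,N$, updated in this order at each step. A pair $(t,v)$ is a *slot*, and slots are ordered lexicographically. Starting from $u_v(0)=s_v(0)=0$, an LIF unit obeys
$$u_v(t)=\beta_vu_v(t-1)+I_v(t)-\gamma_vs_v(t-1),\qquad s_v(t)=\mathbf 1[u_v(t)\ge1],$$
$$I_v(t)=b_v(t)+\sum_{w<v}W_{wv}s_w(t)+\sum_{w\ge v}W_{wv}s_w(t-1)+\sum_pW'_{pv}x_p(t).$$
Nonzero weights are *synapses*. Forward synapses act within a step, and the others act one step later. The output $\hat f(\mathbf X)$ is an affine function of the totals $\sum_ts_v(t)$. Its nonzero linear coefficients also count as synapses.

Our constructions are *plain LIF networks*: the biases are constant, $\gamma_v=1$, and every $\beta_v$ equals a prescribed $\beta\in(0,1)$. Our lower bounds allow arbitrary real parameters, and so also cover threshold gates and coincidence detectors.

An *input unit* is a unit that reads a channel. The *input width* is at most $P$ if there are at most $P$ channels and at most $P$ input units. Some limit on $P$ is needed, since a one-hot code with $2^{O(R)}$ channels would do all the addressing for the network.

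### C. Spiking Self-Attention

For the lower bounds we also allow *product units*. In each slot, a product unit outputs $\sum s_w(t')s_{w'}(t'')$, summed over a prescribed set of pairs of earlier slots of its presynaptic units. Up to scaling, the entries of $\mathbf A=\sum_t\mathbf S^Q_t(\mathbf S^K_t)^\top$ and $\mathbf A\sum_t\mathbf S^V_t$ in [1] have this form. If blocks wait for time averages, $T$ counts all steps of the computation.

Any nonzero output of a unit is a *spike*. We let $G\ge1$ bound the values of spikes, so $G=1$ without product units.

### D. Energy and Regularity Conditions

**Definition 1 (Energy).** Let $\mathcal N$ be the number of spikes. Let $\mathcal S$ be the number of synaptic operations, with each synapse charged once whenever its sender has a nonzero value. Put
$$\mathcal E_F=\mathcal N+\mathcal S/F.$$
Let $\mathcal E_F^\circ\le\mathcal E_F$ be the same quantity with channel and readout synapses left uncharged.

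This covers both usual measures. After units without outgoing synapses are deleted, $\mathcal S\le\mathcal E_1\le2\mathcal S$. A network has *fan-out $F$* if each unit has at most $F$ synapses to units, and then $\mathcal N\le\mathcal E^\circ_F\le2\mathcal N$.

Let $\mathcal F_{PE}$ be the class of $L_f$-Lipschitz maps of $[0,1]^{n\times d}$ to itself that commute with row permutations. A network *$\varepsilon$-approximates* $f$ if $\mathbb E\|\hat f(\mathbf X)-f(\mathbf X)\|\le\varepsilon$ for every $\mathbf X$. The expectation is over the encoder.

**Assumption 1.** We have $d\ge3$ and $\varepsilon\le10^{-5}\min(1,L_f)$. The number $R=nd\log(L_f\sqrt{nd}/\varepsilon)$ exceeds a sufficiently large absolute constant, and $P,F,GT\le2^{R/3000}$.

## IV. Universal Approximation with Quadratic Energy

All networks in this section are plain. A *veto* is a synapse of weight $-K$, where $K=2T\beta^{-T}$. A *relay* is a neuron with zero bias whose synapses, apart from vetoes, *excite* it with weight $1/\beta$ or *inhibit* it with weight $-1/\beta$. We require that the number $\xi(t)$ of exciting spikes minus inhibiting spikes arriving at step $t$ is 0 or 1.

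**Lemma 1 (Relays and Vetoes).** A relay outputs $\xi(t)$ until a veto arrives. Any neuron whose current, apart from vetoes, never exceeds $2/\beta$ is silent from the step at which a veto first arrives.

*Proof.* For a relay, induction gives $u(t)=\xi(t)/\beta$, since $\beta u(t-1)-s(t-1)=0$. Once a veto has arrived, $u(t)\le2T/\beta-K\beta^{T-1}=0$. ∎

**Lemma 2 (Table Lookup).** Let $m\ge2$ and $F,T\le2^m$. There is a binary code for addresses in $\{0,1\}^m$, using at most $T$ steps, under which every table $\{0,1\}^m\to\mathbb R^{n\times d}$ is computed exactly by a network of input width $O(m\sqrt F)$ with
$$\mathcal E_F\le O\big(m^2/\Gamma(F,T)\big)+nd/F.$$

*Proof.* **Step 1 (Code).** Put
$$a=1+\lfloor\tfrac12\log F\rfloor,\qquad \ell=\lfloor(\log T)/(4a)\rfloor,\qquad b=a(\ell+1).$$
Then $4^a\le4F$ and $b\ge\max(a,\frac14\log T)$, so $ab=\Omega(\Gamma(F,T))$.

A *digit* consists of $a$ bits and a *symbol* of $b$ bits. We pad the address with zeros and split it into $J$ *packets* of $g$ symbols. Each packet is sent as $g$ simultaneous spikes on $B$ channels, at a later step than the preceding packet. There are two cases.

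- *Spatial code, used if $\ell=0$ or $T<m^2$.* Take $J=2^{a\ell}$ and $g=\lceil m/(Jb)\rceil$. There are $g$ lanes of $2^b$ channels, and the channels of a lane are labeled by symbols. Packet $j$ is sent at step $j$, with one spike in each lane. Here $J\le\min(T,\sqrt m)$. Also $Jb\le2m$, because $Jb=a\le m$ if $\ell=0$, and $b\le2\log J$ otherwise.
- *Temporal code, used otherwise.* Take $g=B=1$ and $J=\lceil m/b\rceil$. If symbol $j$ has value $\zeta$, it is sent at step $(j-1)2^b+\zeta+1$. This fits because $2^b\le\sqrt T$ and $J\le m\le\sqrt T$.

In both cases,
$$gJb\le3m,\qquad B\le2^agJ.\tag{1}$$

**Step 2 (Tree).** The nodes are the digit strings $y$ shorter than the padded address, with digits read most significant first. Each node has a *head* row and a *tail* row of $B$ relays, and a *control* neuron $c_{y,\alpha}$ for each digit $\alpha$. Nodes are ordered by depth. Within a node, the head comes first, then the tail, then the controls in decreasing order of $\alpha$.

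Say that $y$ *opens* a packet if the next digit is the first digit of that packet. Such a node is wired as follows.

- Head relay $i$ and tail relay $i$ are excited by tail relay $i$ of the parent, or by channel $i$ at the root.
- Tail relay $i$ is inhibited by head relay $i$.
- Each control of $y$ vetoes the head of $y$. This veto arrives one step later.

At every other node, each relay is excited by the corresponding relay of the parent. At all nodes, $c_{y,\alpha}$ vetoes both rows of every child except $y\alpha$.

**Step 3 (Controls).** Suppose that $y$ is a prefix of the address and that its head carries only the packet containing the next digit. We arrange that only the control of that digit fires, once, at the step of the packet.

In the spatial code, $c_{y,\alpha}$ is a relay. It is excited by those head relays of the relevant lane whose label has $\alpha$ in the relevant position.

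In the temporal code, given $y$, the next digit is at least $\alpha$ exactly when the packet arrives at or after a known step $\tau_{y,\alpha}$. Give $c_{y,\alpha}$ bias $1-\beta$ and a synapse of weight $\beta^{\tau_{y,\alpha}}$ from the head. Let it veto the controls of $y$ with smaller digits. Without input, its potential is $1-\beta^t<1$. When the packet arrives at step $t$, the potential of an unvetoed control reaches 1 exactly if $t\ge\tau_{y,\alpha}$. Hence only the correct control fires. No control fires later: a potential $u<1$ is followed by at most $\beta u+1-\beta<1$, and a spike at $u<2$ is followed by $\beta(u-1)<1$.

**Step 4 (Correctness).** We claim that at each prefix of the address, the head carries exactly the packet containing the next digit, and the tail carries exactly the later packets. We also claim that all other nodes are silent.

Use induction on depth. A node that opens a packet passes this packet to its head. The control then closes the head from the next step on, and the tail carries the difference. Any other node on the path copies its parent. A child off the path is vetoed at the first step at which its parent's rows are active, so its whole subtree is silent.

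Thus exactly one control at the last level fires, and it identifies the address. Its readout weights are the table entry.

**Step 5 (Cost).** An active node emits at most $gJ+1$ spikes. A row spike crosses $O(2^a)$ synapses. The control spike crosses $O(2^aB)=O(FgJ)$ synapses, apart from the readout. Each active node therefore contributes $O(gJ)=O(m/b)$ to $\mathcal E_F$. By (1), at most $3m/a$ nodes are active. The channels cause $2gJ$ operations and the readout at most $nd$. The input width is $2B=O(m\sqrt F)$. ∎

**Lemma 3 (Fan-Out Reduction).** For $F\ge2$, a plain network can be replaced by one of fan-out $F$ that has the same output and emits at most $2\mathcal E_F$ spikes.

*Proof.* If a unit has $\Delta>F$ synapses to units, distribute its spikes through an $F$-ary tree of at most $(\Delta-1)/(F-1)\le2\Delta/F$ relays. Place these relays directly after the unit in the update order. All arrival times are unchanged. ∎

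**Theorem 4 (Universal Approximation).** Under Assumption 1, there is a deterministic encoder for which every $f\in\mathcal F_{PE}$ is $\varepsilon$-approximated by a plain LIF network of input width $O(R\sqrt F)$ with
$$\mathcal E_F=O\big(R^2/\Gamma(F,T)\big)$$
on every input. If $F,T\le nd$, direct encoding suffices.

*Proof.* **Step 1 (Quantization).** Keep $b_0=\lceil\log(L_f\sqrt{nd}/\varepsilon)\rceil$ bits of each entry, so that $m=ndb_0\in[R,2R]$. Each input lies within $\varepsilon/L_f$ of the center of its cell. Apply Lemma 2 to the values of $f$ at the centers. The term $nd/F$ is absorbed, because $\ln(eF)\le F$ and $\ln(eFT)=O(R)$.

**Step 2 (Direct Encoding).** If $F,T\le nd$, Lemma 2 uses the spatial code. We run for $J$ steps and generate this code with three groups of neurons, placed in the following order before the tree.

1. For each entry $x$, bit neuron $i\le b_0$ receives the current $1+x-2^{-i}-\sum_{i'<i}2^{-i'}s_{i'}(t)$. At step 1 it outputs the $i$th bit of $x$, where $1=0.11\ldots$ in binary.
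2. Next come clocks $\chi_J,\dots,\chi_1$, in this order. Clock $\chi_1$ has bias 1 and vetoes itself and all bit neurons, which silences them from step 2. Clock $\chi_{j+1}$ is a relay excited by $\chi_j$. Thus $\chi_j$ fires only at step $j$.
3. For each packet $j$ and each channel, one relay is excited by $\chi_j$. At step 1 it also receives $-K$ times the number of bits in which the channel's label differs from the symbol to be sent in its lane. This number is linear in the spikes of $\chi_1$ and the bit neurons, and any mismatch acts as a veto. These relays replace the channel.

The added neurons emit $O(m)$ spikes, and the added synapses cause $O(mJ+ndb_0^2+m2^b)$ operations. Since $2^b=2^aJ\le2\sqrt{Fm}$, the added energy is
$$O\big(m^{3/2}+m^2/(nd)\big)=O\big(m^2/\sqrt{nd}\big).$$
This suffices, because $\Gamma(F,T)=O(\sqrt{nd})$. ∎

## V. Spike-Count and Energy Lower Bounds

We first show that reaching rarely used units is expensive. Fix a network of input width at most $P$, and any distribution of its channels. Put $\bar{\mathcal E}=\mathbb E[\mathcal E_F^\circ]$.

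**Definition 2 (Load).** Let $\sigma_v$ be the expected number of spikes of unit $v$. Its *load* is
$$\mu_v=\sigma_v+\sum_{w\to v}\sigma_w+\frac1P\,\mathbf 1[v\text{ is an input unit}],$$
where the sum is over presynaptic units. The random variable $\mu_*$ is the least load of a unit that spikes, or $\infty$ if no unit spikes.

**Theorem 5 (Load Inequality).**
$$\mathbb E\Big[\ln_+^2\frac1{P\mu_*}\Big]\le6\,\Gamma(F,GT)\,(\bar{\mathcal E}+1).$$

*Proof.* We identify a spike with its slot and value. We use only one property of the dynamics: in each slot, the output of a non-input unit is a fixed function of the spikes that its presynaptic units emitted in earlier slots. Call these spikes its *history*. A *run* is the table of all outputs, and we consider only runs of positive probability.

**Step 1 (A Cut at Load $\theta$).** Fix $0<\theta<1/P$. Call $v$ *rare* if $\mu_v\le\theta$, and a *boundary unit* if $\sigma_v\le\theta<\mu_v$. A spike of a boundary unit is an *entry*.

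No input unit is rare. If $v\to w$ and $w$ is rare, then $\sigma_v\le\mu_w\le\theta$, so $v$ is rare or a boundary unit. A rare unit is silent on the empty history. Otherwise it or a presynaptic unit would spike in every run, and its load would be at least 1.

**Step 2 (Clusters).** We go through the slots in order and group the spikes of rare and boundary units into *clusters*. Each entry starts a new cluster. At a slot $z=(t,w)$ of a rare unit, a cluster is *present* if it contains a spike of a presynaptic unit of $w$. We unite all present clusters, and add the spike of $w$ if there is one. If at least two clusters are present, this is a *merge*.

The *name* of a cluster is the set of its entries. Names change only at merges. A run with $i$ entries has at most $i$ merges and at most $2i$ names.

**Step 3 (A Name Determines Its Cluster).** In the *isolated run* of a name $A$, the boundary units emit exactly the entries in $A$, and the rare units follow their rules. Suppose that, in an actual run, $A$ names a cluster $C$ just before slot $z$. We allow $z=\infty$, meaning the end of the run. We claim that before $z$, the isolated run produces exactly the spikes of $C$ and groups them in the same way at every moment.

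Use induction on the slots $z'<z$. Slots of boundary units are immediate. At a slot $z'$ of a rare unit, let $H$ be the part of its actual history that lies in $C$. By induction, $H$ is its history in the isolated run.

- If $H\ne\emptyset$, all clusters present at $z'$ lie in $C$, because they are united there. So $H$ is the entire actual history, and the two runs do the same thing.
- If $H=\emptyset$, nothing happens in the isolated run, and no part of $C$ is affected in the actual run.

This proves the claim. In particular, the slot at which $A$ is formed depends only on $A$. So does the content of its cluster at each moment until it is merged.

When $A$ occurs, let $Z_A$ be the slot at which it is merged. If it is never merged, call it *final* and put $Z_A=\infty$. Define
$$q(A)=\Pr[A\text{ occurs}],\qquad q(A,z)=\Pr[A\text{ occurs and }Z_A\ge z].$$
Call $A$ *eligible* at a rare slot $z=(t,w)$ if it is present there in some run. By the claim, an eligible $A$ is present at $z$ whenever it occurs and $Z_A\ge z$. Distinct present clusters contain distinct spikes of the history of $w$. Therefore
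$$\sum_{A\text{ eligible at }z}q(A,z)\le\mu_w.\tag{2}$$

**Step 4 (Accounting for Merges).** For a name that occurs, put
$$h(A)=\ln\frac\theta{q(A)},\qquad \eta(A)=\ln\frac{q(A)}{q(A,Z_A)}.$$
Let $p(\mathcal A,z)$ be the probability that exactly the family of names $\mathcal A$ merges at $z$, and put
$$\nu(\mathcal A,z)=\theta\prod_{A\in\mathcal A}\frac{q(A,z)}\theta.$$
We have $q(\bigcup\mathcal A)\ge p(\mathcal A,z)$. So whenever this merge happens,
$$h\Big(\bigcup\mathcal A\Big)\le\ln\frac{\theta}{p(\mathcal A,z)}=\ln\frac{\nu(\mathcal A,z)}{p(\mathcal A,z)}+\sum_{A\in\mathcal A}\big(h(A)+\eta(A)\big).\tag{3}$$

If a final cluster $A$ contains a spike of unit $v$, then Step 3 gives $q(A,\infty)\le\sigma_v$. Taking $v$ to be a boundary unit shows that $h(A)+\eta(A)=\ln(\theta/q(A,\infty))\ge0$. Taking $v$ rare shows that this quantity is at least $\ln(\theta/\mu_v)$. Every spike of a rare unit lies in a final cluster. Summing (3) over all merges, we obtain
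$$\ln_+\frac\theta{\mu_*}\le\sum_{A\text{ final}}\big(h(A)+\eta(A)\big)\le\sum_{\text{entries }\iota}h(\{\iota\})+\sum_{\text{names }A}\eta(A)+\sum_{\text{merges}}\ln\frac\nu p.\tag{4}$$

**Step 5 (Expectations).** Let $\Sigma=\sum_{v\text{ boundary}}\sigma_v$ be the expected number of entries. We bound the three sums on the right of (4), omitting terms with $\sigma_v=0$.

*Entries.* A boundary unit $v$ has at most $GT$ possible spikes, whose probabilities sum to $\sigma_v$. By Jensen's inequality, its expected contribution is at most $\sigma_v\ln(\theta GT/\sigma_v)$.

*Names.* Given that $A$ occurs, $q(A,Z_A)/q(A)$ is the survival function of $Z_A$ evaluated at $Z_A$. It is at most $x$ with probability at most $x$, so $\mathbb E[\eta(A)\mid A\text{ occurs}]\le1$. The second sum therefore has expectation at most $\sum_Aq(A)\le2\Sigma$.

*Merges.* At a rare slot $z=(t,w)$, (2) and $\mu_w\le\theta$ give
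$$\sum_{\mathcal A}\nu(\mathcal A,z)\le\theta\sum_{j\ge2}\frac{(\mu_w/\theta)^j}{j!}\le\frac{\mu_w^2}\theta,$$
where $\mathcal A$ ranges over sets of at least two eligible names. Since $\ln x\le x/e$, we have $p\ln(\nu/p)\le p\ln(FT)+\nu/(eFT)$. Each unit has at most $T$ slots, so the third sum has expectation at most
$$\Sigma\ln(FT)+\sum_{w\text{ rare}}\frac{\mu_w^2}{eF\theta}.$$

With $\lambda=\ln(eFGT)$, these three bounds give
$$\mathbb E\ln_+\frac\theta{\mu_*}\le\sum_{v:\,\sigma_v\le\theta<\mu_v}\sigma_v\Big(\ln\frac\theta{\sigma_v}+2\lambda\Big)+\sum_{v:\,\mu_v\le\theta}\frac{\mu_v^2}{eF\theta}.\tag{5}$$

**Step 6 (Integrating over Cuts).** Integrate (5) against $d\theta/\theta$ on $(0,1/P)$. With $r_v=\ln(\mu_v/\sigma_v)$, this yields
$$\frac12\,\mathbb E\ln_+^2\frac1{P\mu_*}\le\sum_v\Big[\sigma_v\Big(\frac{r_v^2}2+2\lambda r_v\Big)+\frac{\mu_v}{eF}\Big].\tag{6}$$

Put $\varphi=\ln(eF)$ and $\omega_v=\max(\sigma_v,\mu_v/F)$. If $\sigma_v>0$, write $\omega_v=\sigma_ve^x$ with $x\ge0$. Then $r_v\le\ln F+x\le\varphi\max(1,x)$, and $\max(1,x)^2\le e^x$. Since $1\le\varphi\le\lambda$, each summand in (6) is at most
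$$\omega_v\big(\varphi^2/2+2\lambda\varphi+1/e\big)\le3\varphi\lambda\,\omega_v.$$
Finally, $\omega_v\le\sigma_v+(\mu_v-\sigma_v)/F$, so $\sum_v\omega_v\le\bar{\mathcal E}+1$. ∎

**Corollary 6 (Pruning).** Let $0<\delta<1$. One can delete all but at most
$$PF(\bar{\mathcal E}+1)\exp\sqrt{6\,\Gamma(F,GT)(\bar{\mathcal E}+1)/\delta}$$
units, while changing the output with probability at most $\delta$.

*Proof.* Let $x$ be the square root above, and delete the units of load below $e^{-x}/P$. The loads sum to at most $F(\bar{\mathcal E}+1)$, which bounds the number of remaining units. By Theorem 5 and Markov's inequality, some deleted unit spikes with probability at most $\delta$. All other runs are unchanged. ∎

**Lemma 7 (Counting Small Networks).** Fix $M$ realizations of the channels. Networks with $NT,P\le M^{1/4}$, followed by an affine threshold test of the output, produce at most $2^{O(M^{3/4}\log M)}$ labelings of these realizations.

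*Proof.* Put $\Delta=M^{1/4}$, and assume that $M$ is large. Pad with silent units so that $N$ is fixed. There are at most $2^{\Delta+\Delta^3}$ ways to choose the product units and their sets of pairs. The LIF units and the final test have $k\le7\Delta^2$ real parameters, with absent synapses given weight zero.

We use Warren's theorem in the following form [14]: for $M\ge k$, any $M$ polynomials of degree at most $T$ in $k$ real variables have at most $(8eTM/k)^k$ sign patterns in $\{-,0,+\}^M$.

Fix the outputs of all earlier slots on all $M$ realizations. In the next slot, the outputs of a product unit are determined. The $M$ potentials of an LIF unit are polynomials of degree at most $T$ in the parameters. So each slot, and also the final test, multiplies the number of possibilities by at most $(8eTM)^k$. There are at most $\Delta+1$ such factors. ∎

**Lemma 8 (Hard Labelings).** Let $M$ be sufficiently large and $P,F,GT\le M^{1/1000}$. Fix an encoder and input distributions $\mathcal D_1,\dots,\mathcal D_M$. Draw $i$ uniformly and then $\mathbf X\sim\mathcal D_i$. For all but a $2^{-M/6}$ fraction of the vectors $y\in\{0,1\}^M$, every network whose thresholded output equals $y_i$ with probability at least $31/32$ satisfies
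$$\mathbb E[\mathcal E_F^\circ]>E_0:=10^{-5}\ln^2M/\Gamma(F,GT).$$

*Proof.* The hypotheses give $E_0\ge1$. Call $y$ *cheap* if some network violates the conclusion, and fix one such network for each cheap $y$.

**Step 1 (Sampling).** Draw and encode one input from each $\mathcal D_i$. By Markov's inequality, the network of a cheap $y$ has, with probability at least $1/2$, both error rate at most $1/8$ and mean energy at most $4E_0$ on this sample. Hence one sample has this property for at least half of the cheap vectors. Fix that sample.

**Step 2 (Pruning).** For each of these vectors, apply Corollary 6 to the uniform distribution on the sample, with $\delta=1/8$. The pruned network has error rate at most $1/4$. Its number of units is at most
$$5PFE_0\exp\sqrt{240\,\Gamma(F,GT)E_0}\le5PFE_0M^{0.05}\le M^{1/5}.$$

**Step 3 (Counting).** By Lemma 7, such networks produce $2^{o(M)}$ labelings of the sample. A Hamming ball of radius $M/4$ has at most $2^{0.812M}$ points. So there are at most $2\cdot2^{0.812M+o(M)}\le2^{5M/6}$ cheap vectors. ∎

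**Theorem 9 (Quadratic Lower Bound).** Under Assumption 1, for every encoder there is an $f\in\mathcal F_{PE}$ such that every network of input width at most $P$ that $\varepsilon$-approximates $f$ has, on some input,
$$\mathbb E[\mathcal E_F^\circ]=\Omega\big(R^2/\Gamma(F,GT)\big).$$

*Proof.* **Step 1 (Packing).** Put $\rho=128\varepsilon/L_f$. Choose a maximal family $\mathcal K_1,\dots,\mathcal K_M$ of row-permutation orbits in the cube, at pairwise distance at least $\rho$. The cube is then covered by at most $n!M$ balls of radius $\rho$. Each has volume at most $(\rho\sqrt{2\pi e/(nd)})^{nd}$, so
$$\log M\ge R-nd\log530-n\log n\ge R/3.$$
The last inequality uses $n\log n\le\frac23nd\log\sqrt{nd}$, which holds for $d\ge3$, and $530\le(L_f/\varepsilon)^{2/3}$.

**Step 2 (Targets).** Let $\mathbf U$ be the matrix with all entries $1/\sqrt{nd}$. For $y\in\{0,1\}^M$, define
$$f_y(\mathbf X)=\max\Big(0,\;128\varepsilon-L_f\operatorname{dist}\Big(\mathbf X,\bigcup_{y_i=1}\mathcal K_i\Big)\Big)\,\mathbf U,\tag{7}$$
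with $f_y=0$ if the union is empty. Then $f_y\in\mathcal F_{PE}$, and $f_y=128\varepsilon y_i\mathbf U$ on $\mathcal K_i$.

**Step 3 (Reduction).** Let $\mathcal D_i$ be uniform on $\mathcal K_i$. If $\hat f$ is an $\varepsilon$-approximation of $f_y$, the test $\langle\hat f,\mathbf U\rangle\ge64\varepsilon$ recovers $y_i$ except with probability $1/64$. Apply Lemma 8. ∎

**Corollary 10 (Tight Energy–Accuracy Tradeoff).** Suppose that Assumption 1 holds with $G=1$, and allow any encoder and any input width up to $2^{R/3000}$. The least worst-input expected cost at which LIF networks can $\varepsilon$-approximate every $f\in\mathcal F_{PE}$ within $T$ steps is
$$\Theta\!\left(\frac{n^2d^2\log^2(L_f\sqrt{nd}/\varepsilon)}{\log2T}\right)\ \text{synaptic operations}.$$
For networks of fan-out $F\ge2$, the least cost in spikes is
$$\Theta\!\left(\frac{n^2d^2\log^2(L_f\sqrt{nd}/\varepsilon)}{\log F\,\log FT}\right).$$

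*Proof.* Combine Theorems 4 and 9 with the inequalities after Definition 1. Take $F=1$ for the first statement, and use Lemma 3 for the second. ∎

## VI. Input-Dependent Bounds

The square persists for low-dimensional data and for average error. Let $\mathcal D$ be uniform on a $k$-dimensional unit cube placed isometrically in $[0,1]^{n\times d}$. At the accuracy below, its effective dimension in the principal-component sense of [1] is $k$.

**Theorem 11 (Input-Dependent Energy).** Let $\varepsilon\le10^{-6}\min(1,L_f)/k^2$. Suppose that $R_k=k\log(L_f/\varepsilon)$ is sufficiently large and $P,F,GT\le2^{R_k/2000}$. For every encoder there is an $L_f$-Lipschitz map $f$ of $[0,1]^{n\times d}$ to itself such that every network of input width at most $P$ with $\mathbb E_{\mathcal D}\|\hat f-f\|\le\varepsilon$ has
$$\mathbb E_{\mathcal D}[\mathcal E_F^\circ]=\Omega\big(R_k^2/\Gamma(F,GT)\big).$$
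Conversely, with one fixed encoder, plain LIF networks approximate every such map within $\varepsilon$ on the support of $\mathcal D$, with $\mathcal E_F\le O(R_k^2/\Gamma(F,T))+nd/F$.

*Proof.* Put $\rho=128\varepsilon/L_f$ and $r=\lfloor1/(2k\rho)\rfloor\ge\sqrt{L_f/\varepsilon}$. Divide the support into $M=r^k$ equal cubes, and move every face of each inward by $\rho/2$. The resulting sets $\mathcal K_i$ are at pairwise distance at least $\rho$, and $\log M\ge R_k/2$. Their union has probability $(1-r\rho)^k\ge1/2$.

Define $f_y$ by (7), and let $\mathcal D_i$ be uniform on $\mathcal K_i$. Conditioning on the union at most doubles the expected error and energy. The test in Theorem 9 therefore errs with probability at most $1/32$, and Lemma 8 gives the lower bound.

For the upper bound, encode the $k$ cube coordinates with $m=k\lceil\log(L_f\sqrt k/\varepsilon)\rceil=O(R_k)$ bits and apply Lemma 2. ∎

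## VII. Circuit Complexity Characterization

For a finite complete basis $\mathcal B$, let $\mathsf{EC}_{\mathcal B}(m)$ be the least number such that every function of $m$ bits has a circuit over $\mathcal B$ with at most that many gates outputting 1 on each input. Kasim-Zade's trichotomy [7], [9] states that $\mathsf{EC}_{\mathcal B}(m)$ is $\Theta(2^m/m)$, or lies between $\Omega(2^{m/2})$ and $O(\sqrt m\,2^{m/2})$, or lies between $\Omega(m)$ and $O(m^2)$. Part (b) below shows that the exponent 2 in the last case is attained.

**Theorem 12 (Active Wires and Gates).**

(a) Every function of $m$ bits has a threshold circuit in which $O(m^2)$ wires carry a 1 on each input. For almost every function, every threshold circuit has $\Omega(m^2)$ such wires on average over the inputs.

(b) For the basis $\mathcal B=\{x\vee y,\ x\oplus y,\ 1\}$,
$$\Omega(m^2/\log^2m)\le\mathsf{EC}_{\mathcal B}(m)\le O(m^2).$$

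*Proof.* **Step 1 (Upper Bounds).** Apply Lemma 2 with $F=T=1$. The channels are the literals $x_i$ and $\neg x_i$. Tail rows and delayed synapses have no effect, so remove them. Each remaining neuron copies a node or computes $p\wedge\neg q$ for two nodes $p,q$. An OR of the appropriate last-level controls gives the circuit in (a).

For (b), use $\neg x=x\oplus1$ and $p\wedge\neg q=(p\vee q)\oplus q$. The last two gates are silent unless a wire into the original gate is active. Replace the final OR by a balanced tree, in which at most $m$ gates are active.

**Step 2 (Wires).** A threshold circuit is a network with $T=G=1$, whose variables are $m$ input units. Remove gates that do not feed the output. Then $\mathcal E_1^\circ$ is at most $m+1$ plus twice the number of active wires. Apply Lemma 8 with $M=2^m$, $P=m$, $F=1$, and the point masses on $\{0,1\}^m$.

**Step 3 (Gates).** Consider a circuit over $\mathcal B$ with at most $A$ active nodes on each input, variables included. We may assume that $A\le m^2$ and that no two XOR gates have the same pair of inputs. A gate with an active input is either active itself or is the XOR of two active nodes. There are at most $A+A^2$ such gates.

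Replace each $p\oplus q$ by three threshold gates: $p\wedge\neg q$, $\neg p\wedge q$, and their OR. The new circuit has at most $2A$ active units and at most $6(A+A^2)\le12A^2$ active wires. For $F=m^2$, this gives $\mathcal E_F^\circ\le14A$. By Lemma 8, almost every function requires $A=\Omega(m^2/\log^2m)$. Subtracting the $m$ variables completes the proof. ∎

## VIII. Discussion

The bound of [1] describes the cost of one input code, whereas Corollary 10 describes the computation that must follow any code. Neither the dimension dependence nor the accuracy dependence in Corollary 10 can be improved. Extra timesteps reduce the number of synaptic operations only by a factor of order $\log T$. Attention products do not change the order of the cost when $G\le(2FT)^{O(1)}$. Spike counts should be read together with fan-out, since raising the fan-out lowers the optimal spike count while the bound on synaptic operations remains in force.

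**Limitations.** The hard targets are obtained by counting, and a particular function can be much cheaper. The optimal networks are sparse LIF circuits of exponential size rather than dense Spikformer stacks, and their weights reach $2T\beta^{-T}$. As in the operation count of [1], idle neurons and leak updates are free. Encoding is also free, except in the direct-encoding part of Theorem 4, where the conversion is charged. Units are deterministic, although encoders may be random. The constants are not optimized, and we make no numerical predictions for trained models.

## IX. Conclusion

Universal approximation on inputs that carry $R$ bits takes $\Theta(R^2/\log2T)$ synaptic operations, or $\Theta(R^2/(\log F\log FT))$ spikes at fan-out $F$. The lower bound follows from a load inequality that limits how many units an event-driven network can use on a given energy budget. Routing the address down a tree attains it.
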